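\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Sharp Integral Test for the Peak Torque of Time-Mapped Prescribed-Time Controllers Among Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prescribed-time controller for a fully actuated Euler-Lagrange system can be obtained by running an obstacle avoidance controller on a clock that compresses $[0,\infty)$ into a finite interval. This paper determines how light the tail of the resulting peak torque $J$ can be when the free space is bounded, smooth, connected, and not contractible. The clock is independent of the state and has nondecreasing gain. The underlying controller is time-invariant and locally Lipschitz, has no other rest points near the goal, and keeps perturbed motions in compact collision-free sets. Either the initial state has a bounded, compactly supported density that is bounded below around an obstacle, or it is fixed and the disturbance is a Wiener process. For nondecreasing $\phi\geq0$, it is proved that some design achieves $\mathbb{P}(J>U)\leq e^{-\phi(U)}$ for all large $U$ if and only if $\int_1^\infty\phi(U)U^{-3/2}\,\mathrm{d}U<\infty$. In particular, no such design achieves the tail $e^{-\varepsilon\sqrt{U}}$. With the usual logarithmic clock the tail is at least a power law. An example with one disk obstacle has finite peak torque on almost every run and infinite expected peak torque.
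\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rescribed-time} control brings a system to rest at a deadline chosen by the user, by means of gains that diverge as the deadline approaches \cite{song}. The method is useful because the input can remain bounded although the gains do not. For a robot, however, it is not enough that each run has a finite peak torque. The actuators are selected before the initial state and the disturbance are known, so the designer must know how often a given torque will be exceeded.

Time transformations are a general route to such controllers \cite{tran,krish}. Shakouri and Assadian \cite{source} apply them to Euler-Lagrange systems. They substitute a conventional \textit{infinite-time controller} (ITC) and a time mapping into an explicit formula and obtain a \textit{prescribed-time controller} (PTC). The nominal path is unchanged, so an ITC that avoids obstacles gives a PTC that avoids them. Their simulations use a potential field and a Wiener disturbance. The same principle, with a logarithmic mapping, is used for almost global navigation of mobile robots in \cite{shao}. Since both the ITC and the mapping are free, one may hope to make large torques as rare as desired.

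The known limitations of prescribed-time control mainly concern sensors and gains. Arbitrarily small measurement noise can destroy convergence \cite{aldana}. The necessity of unbounded gains is studied for linear systems in \cite{frozen}. Recently, Abdel Aal et al. \cite{abdel} used Gr\"onwall and Osgood estimates to find the integrated gain needed for a given accuracy. They note that their bounds do not constrain the input, and they list limits on input energy as an open question.

Obstacles bring a different limitation. A free space that is not contractible admits no globally asymptotically stabilizing Lipschitz feedback \cite{kr,bhat}. Navigation functions reduce the exceptional initial states to a null set \cite{kr,kod}, but runs that start near this set are slow. Such unavoidable hesitation is known as metastability in circuits \cite{marino} and as Buridan's principle \cite{lamport}. Escape from a hyperbolic set or equilibrium has been quantified for random initial states \cite{bowen} and for small noise \cite{kifer}. These ideas underlie the estimates below. Under an ITC, hesitation costs only time. Under a PTC, the lost time has to be recovered with torque.

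\subsection{Contribution of the paper}

This paper finds exactly which tails of the peak torque $J$ the scheme of \cite{source} can achieve among obstacles. The ITCs considered are those of Assumption~\ref{ass:itc}, and the randomness is that of Assumption~\ref{ass:random}. Let $S(k)$ be the ITC time that has elapsed when the gain of the mapping reaches $k$.

Theorem~\ref{th:lower} shows that $\mathbb{P}(J>ck^2)\geq e^{-KS(k)}$ for every such ITC and every mapping with nondecreasing gain. Under a Wiener disturbance this holds from every initial state, including rest at the goal. Theorem~\ref{th:upper} proves the reverse inequality, with other constants, for damped navigation potentials and slowly varying mappings. It needs no transversality between the saddles. Theorem~\ref{th:test} combines the two for bounded free spaces with smooth boundary: for nondecreasing $\phi\geq0$, the tail $e^{-\phi(U)}$ is attainable if and only if
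\begin{equation}\label{eq:test}
\int_1^\infty\frac{\phi(U)}{U^{3/2}}\,\mathrm{d}U<\infty .
\end{equation}
Thus $\exp(-\sqrt U/\ln^2U)$ is attainable and $\exp(-\sqrt U/\ln U)$ is not. In such spaces, the mapping simulated in \cite{source} gives at best $\exp(-KU^{1/4})$. Corollary~\ref{cor:general} gives a weaker lower bound for time-varying feedback that need not come from an ITC. We know of no earlier bound on the distribution of the peak torque of a PTC among obstacles.

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a signal. Dots denote derivatives in the physical time $t$, and primes denote derivatives in the ITC time $s$. The letters $c$, $K$, and $L$ denote positive constants that may change from line to line. They may depend on the plant, the free space, the controller, the mapping, and the probability law. They never depend on the run or on the variables $s$, $k$, $\sigma$, and $U$.

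\section{Preliminaries}

This section describes the plant, the two sources of randomness, and the controllers under study.

\subsection{Basic Formulations and Problem Statement}

Fix a deadline $\tau>0$ and consider
\begin{equation}\label{eq:plant}
M(q)\ddot q+C(\dot q,q)\dot q+g(q)=u+d(t),\qquad t\in[0,\tau),
\end{equation}
with $q,u,d\in\mathbb{R}^n$. The coefficients are smooth and defined for all $q\in\mathbb{R}^n$. The matrix $M$ is symmetric and positive definite, $C$ is linear in $\dot q$, and $\dot M-2C$ is skew-symmetric. The \textit{free space} $\mathcal{F}\subset\mathbb{R}^n$ is open and connected and contains the goal $q=0$. The state space is $\mathcal{X}=\mathcal{F}\times\mathbb{R}^n$.

\begin{definition}
A compact set $\mathcal{A}\subset\mathcal{F}$ is \textit{essential} if it is nonempty and its inclusion into $\mathcal{F}$ is not homotopic to a constant map.
\end{definition}

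A sphere in $\mathcal{F}$ that encloses an obstacle is essential. Every non-contractible $\mathcal{F}$ contains an essential set: by Whitehead's theorem it has a nontrivial homotopy group, and the image of a nontrivial sphere is essential.

\begin{assumption}\label{ass:random}
The free space is not contractible, and one of the following holds.
\begin{itemize}
\item[(R)] \textit{Random start.} The disturbance is a fixed bounded measurable function, possibly zero. The initial state has a bounded density with compact support in $\mathcal{X}$. This density has a positive lower bound on a neighborhood of $\mathcal{A}\times\{0\}$ for some essential set $\mathcal{A}$.
\item[(W)] \textit{Wiener disturbance.} The initial state is any fixed point of $\mathcal{X}$, and $d=\varsigma W$, where $\varsigma>0$ and $W$ is a standard $n$-dimensional Wiener process.
\end{itemize}
\end{assumption}

In both cases $d$ is almost surely bounded on $[0,\tau)$, as required in \cite{source}.

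\begin{definition}
If a run stays in $\mathcal{X}$ and $(q,\dot q)\to0$ as $t\to\tau$, its \textit{peak torque} is $J=\sup_{t<\tau}|u(t)-g(q(t))|$. Otherwise $J=\infty$.
\end{definition}

\begin{problem}\label{prob}
For which functions $\phi$ can a time-mapped controller achieve $\mathbb{P}(J>U)\leq e^{-\phi(U)}$ for all large $U$?
\end{problem}

\subsection{Mapping Strategy}

\begin{definition}
A \textit{clock} is a $C^2$ bijection $\mu:[0,\infty)\to[0,\tau)$ whose derivative $m=\mu'$ is positive and nonincreasing with $m(0)=1$. Put $\kappa=\mu^{-1}$ and $b=-m'/m$. The \textit{gain} of the clock is $\dot\kappa(\mu(s))=1/m(s)$, and
\[
S(k)=\min\{s:m(s)\leq1/k\},\qquad k\geq1 .
\]
\end{definition}

The functions $\kappa$ are the $C^2$ members of the class $\mathcal{K}_1(\tau)$ of \cite{source}. We have $m(S(k))=1/k$ and $S(k)\to\infty$. Since $m$ is nonincreasing with integral $\tau$,
\begin{equation}\label{eq:area}
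m(s)\leq\frac{\tau}{s},\qquad
\int_1^\infty\frac{S(k)}{k^2}\,\mathrm{d}k=\int_0^1S(1/r)\,\mathrm{d}r=\int_0^\infty m(s)\,\mathrm{d}s=\tau .
\end{equation}

For an ITC $u=g(q)+F(q,\dot q)$, the PTC of \cite{source} is
\begin{equation}\label{eq:ptc}
u=g(q)+\dot\kappa^2F(q,\dot q/\dot\kappa)+(\ddot\kappa/\dot\kappa)M(q)\dot q .
\end{equation}
Let $y(s)=q(\mu(s))$, $v=y'=m\dot q$, and $x=(y,v)$. Substitution into \eqref{eq:plant} gives
\begin{equation}\label{eq:mapped}
M(y)v'+C(v,y)v=F(y,v)+w,
\end{equation}
where $w(s)=m(s)^2d(\mu(s))$. The torque at time $\mu(s)$ is
\begin{equation}\label{eq:torque}
u-g(q)=m^{-2}\left[F(y,v)+bM(y)v\right].
\end{equation}
We also write \eqref{eq:mapped} as $x'=G(x)+B(x)w$, where $B(x)w=(0,M(y)^{-1}w)$.

\begin{assumption}[Admissible ITC]\label{ass:itc}
The following conditions hold.
\begin{enumerate}
\item $F$ is locally Lipschitz on $\mathcal{X}$.
\item $F(y,0)\neq0$ for all sufficiently small $y\neq0$.
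\item For each compact $\mathcal{C}\subset\mathcal{X}$ and each $R>0$, the solutions of \eqref{eq:mapped} with $x(0)\in\mathcal{C}$ and $\|w\|_\infty+\|w\|_1\leq R$ remain in one compact subset of $\mathcal{X}$ for all $s\geq0$.
\end{enumerate}
\end{assumption}

Item 2 holds whenever the goal is locally attractive. Item 3 is a robust form of obstacle avoidance. For example, let $F=-\nabla V+F_1$, where $V\geq0$ has compact sublevel sets in $\mathcal{F}$ and $v^TF_1\leq0$, and let $M^{-1}$ be bounded on $\mathcal{F}$. The energy $E=\frac12v^TMv+V$ then satisfies $E'\leq K\sqrt{E}\,|w|$, which gives item 3.

Note that $\|w\|_\infty+\|w\|_1\leq(1+\tau)\|d\|_\infty$. Runs with initial states in a fixed compact set and uniformly bounded disturbances therefore stay in a compact set, on which $G$ and $B$ are Lipschitz. For any two such runs, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
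|x(s)-\tilde x(s)|\leq e^{Ls}\Big(|x(0)-\tilde x(0)|+L\int_0^{\mu(s)}|d-\tilde d|\,\mathrm{d}t\Big).
\end{equation}

\section{Main Results}

Theorems~\ref{th:lower} and~\ref{th:upper} bound the tail of $J$ from below and from above, and Theorem~\ref{th:test} solves Problem~\ref{prob}. The first two lemmas show that a late arrival is not too rare and that it requires a large torque.

Fix a closed ball $\{|q|\leq\rho_0\}\subset\mathcal{F}$. By \eqref{eq:plant}, there is $\Gamma>0$ such that, in this ball,
\begin{equation}\label{eq:acc}
|\ddot q|\leq\Gamma\left(|u-g|+|d|+|\dot q|^2\right).
\end{equation}
Fix $0<\rho\leq\min\{\rho_0/2,1/(8\Gamma)\}$ such that $F(y,0)\neq0$ whenever $|y|=\rho$.

\begin{lemma}\label{lem:late}
Under Assumptions~\ref{ass:random} and~\ref{ass:itc}, there are $R,K>0$ such that, for all large $s$,
\[
\mathbb{P}\left(|y(s)|\geq\rho,\ \|d\|_\infty\leq R\right)\geq e^{-Ks}.
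\]
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be an essential set, in case (R) the one in Assumption~\ref{ass:random}. Fix a bounded disturbance and times $s\geq s_1\geq0$. The solutions with $x(s_1)=(a,0)$, $a\in\mathcal{A}$, define a homotopy in $\mathcal{F}$ from the inclusion of $\mathcal{A}$ to the map $a\mapsto y(s)$. This map cannot take all its values in a ball contained in $\mathcal{F}$. Hence
\begin{equation}\label{eq:top}
\text{for some } a\in\mathcal{A},\text{ the solution with } x(s_1)=(a,0)\text{ has } |y(s)|>2\rho .
\end{equation}

\textit{Case (R).} Take $s_1=0$. By \eqref{eq:gronwall}, every initial state within $ce^{-Ls}$ of $(a,0)$ gives $|y(s)|\geq\rho$. These states have probability at least $ce^{-2nLs}$.

\textit{Case (W).} Put $t_1=\tau/2$ and $s_1=\kappa(t_1)$. Let $\mathcal{H}_N$ be the space of continuous functions $[0,\tau]\to\mathbb{R}^n$ that are affine between the nodes $it_1/N$, $0\leq i\leq N$, and vanish at $0$ and on $[t_1,\tau]$. Its dimension is $n(N-1)$.

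We claim that there are $N$, $R_0$, and $\eta>0$ with the following property. For every $a\in\mathcal{A}$ and every continuous $\zeta$ with $\|\zeta\|_\infty\leq\eta$, there is $h\in\mathcal{H}_N$ with $\|h\|_\infty\leq R_0$ such that the disturbance $h+\zeta$ gives $x(s_1)=(a,0)$.

Fix $a_0\in\mathcal{A}$. Since $\mathcal{F}$ is open and connected, some smooth curve $[0,s_1]\to\mathcal{F}$ has initial state $x(0)$ and final state $(a_0,0)$. Let $\mathcal{B}\subset\mathbb{R}^{2n}$ be the closed ball of radius $2r$ about $(a_0,0)$. For $z\in\mathcal{B}$, add to the curve the cubic polynomial that keeps its initial state and changes its final state to $z$. For small $r$, all these curves lie in $\mathcal{F}$. Substituting them into \eqref{eq:mapped} defines disturbances $d_z(t)$, jointly continuous on $\mathcal{B}\times[0,t_1]$, that give $x(s_1)=z$.

Let $h_z\in\mathcal{H}_N$ agree with $d_z$ at the interior nodes. Then $h_z$ is continuous in $z$ and bounded independently of $z$ and $N$. Moreover, $\int_0^{t_1}|h_z-d_z|\,\mathrm{d}t\to0$ as $N\to\infty$, uniformly in $z$. Let $Z(z)$ be the state reached at $s_1$ under $h_z+\zeta$. By \eqref{eq:gronwall}, $Z$ is continuous, and $|Z(z)-z|\leq r$ for all large $N$ and all small $\eta$. If $|a-a_0|\leq r$, the map $z\mapsto(a,0)+z-Z(z)$ sends $\mathcal{B}$ into itself. Brouwer's theorem gives a fixed point, at which $Z(z)=(a,0)$. Covering $\mathcal{A}$ by finitely many balls $\{|a-a_0|<r\}$ proves the claim.

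Now write $d=h+\zeta$, where $h\in\mathcal{H}_N$ agrees at the nodes with the Brownian bridge $d(t)-(t/t_1)d(t_1)$. Then $h$ is a nondegenerate Gaussian vector in $\mathcal{H}_N$. It is independent of $\zeta$, because $\zeta$ is determined by $d(t_1)$, the bridges between consecutive nodes, and the increments after $t_1$. Since $\|\zeta\|_\infty\leq3\|d\|_\infty$, the event $\|\zeta\|_\infty\leq\eta$ has positive probability.

Fix such a $\zeta$ and any $s\geq s_1$. After $t_1$ the disturbance equals $\zeta$, whatever $h$ is. Hence \eqref{eq:top} and the claim give $h_0\in\mathcal{H}_N$ with $\|h_0\|_\infty\leq R_0$ for which $|y(s)|>2\rho$. By \eqref{eq:gronwall}, every $h$ with $\|h-h_0\|_\infty\leq ce^{-Ls}$ gives $|y(s)|\geq\rho$, where $c\leq1$. The density of $h$ has a positive lower bound on $\{\|h\|_\infty\leq R_0+1\}$. These $h$ therefore have probability at least $ce^{-n(N-1)Ls}$, uniformly in $\zeta$. Integrating over $\zeta$ proves the lemma with $R=R_0+1+\eta$.
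\end{proof}

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{ass:itc}, for each $R$ there are $c,s_0>0$ such that any run with $\|d\|_\infty\leq R$ and $|y(s)|\geq\rho$ at some $s\geq s_0$ has $J>c\,m(s)^{-2}$.
\end{lemma}

\begin{proof}
We may assume $J<\infty$, so the run converges. Let $s_*\geq s$ be the last time at which $|y|=\rho$. Extend $q$ by zero beyond $\tau$, and let $\nu<\infty$ be the supremum of $|\dot q|$ on $[\mu(s_*),\infty)$. On this half-line $|q|\leq\rho$, and by \eqref{eq:acc}, $\dot q$ is Lipschitz with constant $\Gamma(J+R+\nu^2)$. As in Landau's inequality, Taylor's formula gives
\[
\nu\leq\frac{2\rho}{r}+\frac r2\,\Gamma(J+R+\nu^2)\qquad\text{for all } r>0 .
\]
Minimizing over $r$ yields $\nu^2\leq4\rho\Gamma(J+R+\nu^2)$. Since $4\rho\Gamma\leq1/2$,
\begin{equation}\label{eq:landau}
J+R\geq\nu^2 .
\end{equation}

Let $\alpha=\min_{|y|=\rho}|M(y)^{-1}F(y,0)|>0$. Suppose that $|v|\leq c_0$ on $[s_*,s_*+1]$. On this interval $|y-y(s_*)|\leq c_0$ and $|w|\leq Rm(s_0)^2$. Choose $c_0<\alpha/4$ small and $s_0$ large, independently of the run. Then \eqref{eq:mapped} and uniform continuity show that $v'$ stays within $\alpha/2$ of the constant vector $M(y(s_*))^{-1}F(y(s_*),0)$. Thus $|v(s_*+1)-v(s_*)|\geq\alpha/2>2c_0$, a contradiction.

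So $|v|>c_0$ at some time in $[s_*,s_*+1]$. Since $\dot q=v/m$ and $m$ is nonincreasing, $\nu\geq c_0/m(s)$. Now use \eqref{eq:landau} and enlarge $s_0$ to absorb $R$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Let Assumptions~\ref{ass:random} and~\ref{ass:itc} hold. For every clock there are $c,K,R>0$ such that, under the PTC \eqref{eq:ptc} and for all large $k$,
\[
\mathbb{P}\left(J>ck^2,\ \|d\|_\infty\leq R\right)\geq e^{-KS(k)} .
\]
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:late} and~\ref{lem:cost} at $s=S(k)$.
\end{proof}

Since $R$ does not depend on $k$, the large torques occur while the disturbance stays below a fixed bound.

Part of the argument applies beyond the scheme of \cite{source}. Given a clock, any feedback $u=g(q)+H(q,\dot q,t)$ has the form \eqref{eq:ptc} with the time-dependent function
\[
F(y,v,s)=m^2H(y,v/m,\mu(s))-bM(y)v .
\]

\begin{corollary}[Time-varying feedback]\label{cor:general}
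Let Assumption~\ref{ass:random} hold. Suppose that this $F$ is continuous, is Lipschitz in $(y,v)$ on compact subsets of $\mathcal{X}$ uniformly in $s$, and satisfies item 3 of Assumption~\ref{ass:itc} from each starting time. Then, for all $t$ close to $\tau$,
\[
\mathbb{P}\left(J>c(\tau-t)^{-2}\right)\geq e^{-K\kappa(t)} .
\]
\end{corollary}

\begin{proof}
Take $\rho=\min\{\rho_0/2,1/(8\Gamma)\}$. The proofs of Lemma~\ref{lem:late} and of \eqref{eq:landau} use only the stated properties. A convergent run with $|q(t)|\geq\rho$ has $\nu\geq\rho/(\tau-t)$.
\end{proof}

For $\kappa=-\tau\ln(1-t/\tau)$, the Lipschitz condition allows position gains of order $(\tau-t)^{-2}$ and velocity gains of order $(\tau-t)^{-1}$. The conclusion is then $\mathbb{P}(J>U)\geq U^{-K}$ for large $U$.

The bound of Theorem~\ref{th:lower} is attained, up to constants, by the following potential fields.

\begin{assumption}[Damped navigation potential]\label{ass:pot}
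The free space is bounded, and $F=-\nabla V(y)-Dv$, where $D$ is a constant symmetric positive definite matrix and the following conditions hold.
\begin{enumerate}
\item $V\in C^2(\mathcal{F})$ is nonnegative and tends to infinity at $\partial\mathcal{F}$.
\item $V$ has finitely many critical points. One is the goal, where the Hessian is positive definite. At each of the others, called \textit{saddles}, the Hessian has a negative eigenvalue.
\item $|\nabla V|\leq K(1+V)^2$, and $X^T\nabla V\geq V-K$ for some $C^1$ vector field $X$ on $\mathbb{R}^n$.
\end{enumerate}
\end{assumption}

Such an ITC satisfies Assumption~\ref{ass:itc}.

\begin{lemma}\label{lem:exist}
If $\mathcal{F}$ is not contractible and is the interior of a compact smooth $n$-dimensional submanifold with boundary of $\mathbb{R}^n$, then some $V$ satisfies Assumption~\ref{ass:pot}.
\end{lemma}

\begin{proof}
Koditschek and Rimon \cite{kr} prove that, for any interior point of a compact connected smooth manifold with boundary, there is a smooth Morse function $V_0$ with values in $[0,1]$ that equals $1$ exactly on the boundary and has that point as its only local minimum. Apply this to $\overline{\mathcal{F}}$ and the goal. The gradient of $V_0$ does not vanish on $\partial\mathcal{F}$. Indeed, $n\geq2$, and at a boundary critical point the Hessian form would be negative semidefinite and zero on tangent vectors, hence degenerate.

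Put $V=V_0/(1-V_0)$. Then $\nabla V=(1+V)^2\nabla V_0$, which gives items 1 and 2 and the first half of item 3. Let $X$ be a large multiple of a smooth extension of $\nabla V_0$. Then $X^T\nabla V\geq V$ near the boundary. Elsewhere $X^T\nabla V\geq0$ and $V$ is bounded.
\end{proof}

The next lemma shows that a long stay near a saddle determines one scalar parameter of the run to exponential accuracy. The parameter can be taken in the state or in the disturbance.

\begin{lemma}\label{lem:saddle}
Let Assumption~\ref{ass:pot} hold, let $y^*$ be a saddle, and put $x^*=(y^*,0)$. There are $\delta,\gamma,K>0$, a nonzero $z_0\in\mathbb{R}^{2n}$, and a nonzero smooth $\chi:\mathbb{R}\to\mathbb{R}^n$ with compact support in $(0,1)$ such that the following holds. Let $x$ and $\tilde x$ solve \eqref{eq:mapped} on $[s_1,s_1+T]$, $T\geq1$, with inputs satisfying $|w|,|\tilde w|\leq\delta$, and let both stay within $\delta$ of $x^*$. Suppose that, for some $\theta\in\mathbb{R}$, either
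\begin{itemize}
\item[(a)] $x(s_1)-\tilde x(s_1)=\theta z_0$ and $w=\tilde w$, or
\item[(b)] $x(s_1)=\tilde x(s_1)$ and $w(s)-\tilde w(s)=\theta\chi(s-s_1)$.
\end{itemize}
Then $|\theta|\leq Ke^{-\gamma T}$.
\end{lemma}

\begin{proof}
Let $M_*=M(y^*)$ and $V_*=\nabla^2V(y^*)$, and let $A$ be the Jacobian of $G$ at $x^*$. The least eigenvalue of $\ell^2M_*+\ell D+V_*$ is negative at $\ell=0$ and positive for large $\ell$. So this matrix has a null vector $\xi\neq0$ for some $\ell>0$. The vector $z_0=(\xi,\ell\xi)$ satisfies $Az_0=\ell z_0$.

Choose $\gamma\in(0,\ell)$ that is not the real part of an eigenvalue of $A$. Solving a Lyapunov equation on each of the stable and unstable subspaces of $A-\gamma I$ gives a symmetric matrix $P$ such that
\[
Q=(A-\gamma I)^TP+P(A-\gamma I)
\]
is positive definite. Put $\Psi(z)=z^TPz$. Since $z_0^TQz_0=2(\ell-\gamma)\Psi(z_0)$, we have $\Psi(z_0)>0$.

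The functions $G$ and $B$ are $C^1$, so the difference $z=x-\tilde x$ satisfies
\begin{equation}\label{eq:diff}
|z'-Az-B(x^*)(w-\tilde w)|\leq\varepsilon\left(|z|+|w-\tilde w|\right),
\end{equation}
where $\varepsilon\to0$ as $\delta\to0$. For small $\delta$, it follows that $\Psi(z)'\geq2\gamma\Psi(z)$ on any interval where $w=\tilde w$. Also $\Psi(z(s_1+T))\leq K$. In case (a) this gives $\theta^2\Psi(z_0)\leq Ke^{-2\gamma T}$.

For case (b), let $p(s)=\omega(s)e^{\ell(s-1)}\xi$, where $\omega$ is smooth, equals $0$ for $s\leq1/3$, and equals $1$ for $s\geq2/3$. Put $\chi=M_*p''+Dp'+V_*p$. This function is supported in $[1/3,2/3]$. As an input, it steers the linearized system from $0$ to $z_0$ in unit time, so it is nonzero. By \eqref{eq:diff} and Gr\"onwall's inequality, $|z(s_1+1)-\theta z_0|\leq K\varepsilon|\theta|$. For small $\delta$ we obtain $\Psi(z(s_1+1))\geq\theta^2\Psi(z_0)/2$. The inputs agree after $s_1+1$, so $\theta^2\Psi(z_0)/2\leq Ke^{-2\gamma(T-1)}$.
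\end{proof}

\begin{theorem}[Matching upper bound]\label{th:upper}
Let Assumptions~\ref{ass:random} and~\ref{ass:pot} hold. There is $b_0>0$, depending only on the plant and the ITC, with the following property. For every clock with $\limsup_{s\to\infty}b(s)<b_0$, there are $c,K>0$ such that, under the PTC \eqref{eq:ptc} and for all large $k$,
\[
\mathbb{P}(J>Kk^2)\leq e^{-cS(k)} .
\]
In particular, almost every run avoids the obstacles and comes to rest at the goal as $t\to\tau$, with bounded torque.
\end{theorem}

\begin{proof}
\textit{Step 1: Deterministic estimates.} By skew symmetry, the energy $E=\frac12v^TMv+V$ satisfies
\begin{equation}\label{eq:diss}
E'=-v^TDv+v^Tw\leq-c|v|^2+K|w|^2 .
\end{equation}
Let $\Pi=X(y)^TM(y)v$. Since $\mathcal{F}$ is bounded, $|\Pi|\leq K|v|$ and
\[
\Pi'\leq K|v|^2+X^T(-\nabla V-Dv+w)\leq-V+K(1+|v|^2+|w|^2).
\]
For a small fixed $\varepsilon>0$, the function $\tilde E=E+\varepsilon\Pi$ therefore satisfies, with some $\lambda>0$,
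\begin{equation}\label{eq:strict}
|\tilde E-E|\leq E/2+1,\qquad \tilde E'\leq-\lambda\tilde E+K(1+|w|^2).
\end{equation}

The linearization at the goal, $M(0)y''+Dy'+\nabla^2V(0)y=0$, is exponentially stable. After decreasing $\lambda$, a quadratic Lyapunov function gives $\delta_0>0$ such that, if $|x(\bar s)|\leq\delta_0$ and $|w|\leq\delta_0$ on $[\bar s,\infty)$, then
\begin{equation}\label{eq:local}
|x(s)|\leq Ke^{-\lambda(s-\bar s)}+K\int_{\bar s}^se^{-\lambda(s-r)}|w(r)|\,\mathrm{d}r,\qquad s\geq\bar s .
\end{equation}

Set $b_0=\lambda/4$ and choose $\beta$ with $\limsup b<\beta<b_0$. Then $b$ is bounded, and
\begin{equation}\label{eq:slow}
m(r)\leq Ke^{\beta(s-r)}m(s),\qquad 0\leq r\leq s .
\end{equation}
The initial energy is bounded and $4\beta<\lambda$, so \eqref{eq:strict} and \eqref{eq:slow} give
\begin{equation}\label{eq:energy}
E(s)\leq K\left(1+\|d\|_\infty^2m(s)^4\right).
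\end{equation}

Let $\sigma\geq1$ be large and put $\Omega=\{\|d\|_\infty^2\leq\sigma\}$. The complement of $\Omega$ is empty in case (R). In case (W) it has probability at most $Ke^{-c\sigma}$, by the reflection principle. On $\Omega$, equations \eqref{eq:torque} and \eqref{eq:energy} and the bound on $\nabla V$ give, at every time $s$,
\begin{equation}\label{eq:early}
|u-g|\leq Km(s)^{-2}(1+E(s))^2\leq K\left(m(s)^{-2}+\sigma^2\right).
\end{equation}
For $s\geq\sigma$, \eqref{eq:area} gives $|w(s)|\leq\sqrt\sigma\,m(s)^2\leq\sqrt\sigma\,\tau^2/s^2$. By \eqref{eq:energy} and \eqref{eq:diss}, there are $E_0$ and $E_1$, independent of $\sigma$, such that on $\Omega$
\begin{equation}\label{eq:budget}
\sup_{s\geq\sigma}E(s)\leq E_0,\qquad\int_\sigma^\infty|v|^2\,\mathrm{d}s\leq E_1,\qquad\sup_{s\geq\sigma}|w(s)|\leq\tau^2\sigma^{-3/2}.
\end{equation}

\textit{Step 2: A long stay near one equilibrium.} Choose $\delta\leq\delta_0$ and $\gamma$ so small that Lemma~\ref{lem:saddle} holds at every saddle and the closed $\delta$-balls about the equilibria are disjoint.

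There is $\eta\in(0,\delta]$ such that any solution on a unit interval with $E\leq E_0$, $|w|\leq\eta$, and $\int|v|^2\,\mathrm{d}s\leq\eta$ stays in one of these balls. Otherwise, take counterexamples with $\eta\to0$. They lie in the compact set $\{E\leq E_0\}$ and are uniformly Lipschitz, so a subsequence converges uniformly. The limit solves the unforced equation with $v\equiv0$ and is thus an equilibrium, a contradiction.

Fix an integer $N>E_1/\eta$ and put $s_j=\Lambda^j\sigma$, where $\Lambda\geq2$ is chosen in Step 3. By \eqref{eq:budget}, on $\Omega$ one of the intervals $[s_j,s_{j+1}]$, $0\leq j<N$, has $\int|v|^2\,\mathrm{d}s\leq\eta$. For large $\sigma$, the run stays in a single ball throughout that interval. Hence $\Omega$ is the union of the finitely many events
\[
\Omega(j,x^*)=\Omega\cap\{|x-x^*|\leq\delta\text{ on }[s_j,s_{j+1}]\},
\]
where $0\leq j<N$ and $x^*$ is an equilibrium.

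\textit{Step 3: The equilibrium is rarely a saddle.} Let $x^*\neq0$ and $T=(\Lambda-1)s_j$. We show that
\begin{equation}\label{eq:rare}
\mathbb{P}(\Omega(j,x^*))\leq Ke^{Ls_j-\gamma T},
\end{equation}
with $K$ and $L$ independent of $\Lambda$ and $\sigma$.

In case (R), consider the set of states $x(s_j)$ of the runs in this event. It lies in a ball of radius $\delta$. By Lemma~\ref{lem:saddle}(a), it meets each line parallel to $z_0$ in a set of diameter at most $Ke^{-\gamma T}$. Its volume is therefore at most $Ke^{-\gamma T}$. All runs lie in one compact set, so Gr\"onwall's inequality in reversed time shows that $x(s_j)\mapsto x(0)$ is Lipschitz with constant $e^{Ls_j}$. This map multiplies volume by at most $e^{2nLs_j}$. Since the initial density is bounded, \eqref{eq:rare} follows.

In case (W), define $\psi(\mu(s))=m(s)^{-2}\chi(s-s_j)$. This is a $C^1$ function with compact support in $(\mu(s_j),\tau)$. By \eqref{eq:slow},
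\[
\|\dot\psi\|_2^2=\int_{s_j}^{s_j+1}m^{-5}\left|\chi'(s-s_j)+2b\chi(s-s_j)\right|^2\mathrm{d}s\leq Ke^{5\beta s_j}.
\]
Put $\theta=\varsigma\|\dot\psi\|_2^{-2}\int_0^\tau\dot\psi^T\mathrm{d}W$ and $\zeta=d-\theta\psi$. These are jointly Gaussian and uncorrelated, hence independent. The standard deviation of $\theta$ is $\varsigma/\|\dot\psi\|_2$, so its density is at most $Ke^{5\beta s_j/2}$. For fixed $\zeta$, any two values of $\theta$ that lead to $\Omega(j,x^*)$ give solutions as in Lemma~\ref{lem:saddle}(b). The two values therefore differ by at most $Ke^{-\gamma T}$. Integrating over $\zeta$ proves \eqref{eq:rare}.

Choose $\Lambda$ with $\gamma(\Lambda-1)\geq L+1$. Then, outside an event of probability at most $Ke^{-c\sigma}$, the run belongs to $\Omega(j,0)$ for some $j<N$.

\textit{Step 4: Torque after reaching the ball about the goal.} On $\Omega(j,0)$, inequalities \eqref{eq:local} and \eqref{eq:slow} give
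\[
m(s)^{-2}|x(s)|\leq K\left(m(s_j)^{-2}+\sqrt\sigma\right),\qquad s\geq s_j .
\]
Thus $q=y$ and $\dot q=v/m$ tend to zero. Since $F$ vanishes at the goal and is Lipschitz on compact sets, \eqref{eq:torque} gives $|u-g|\leq Km^{-2}|x|$ for $s\geq s_j$. For $s\leq s_j$ we use \eqref{eq:early}. As $\sigma\leq s_N\leq\tau/m(s_N)$,
\[
J\leq K\left(m(s_N)^{-2}+\sigma^2\right)\leq Km(s_N)^{-2}.
\]
Taking $\sigma=\Lambda^{-N}S(k)$ gives $\mathbb{P}(J>Kk^2)\leq Ke^{-cS(k)}$. For large $k$, the prefactor is absorbed by decreasing $c$.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} show that the tail is governed by $S$. The deadline restricts $S$ through \eqref{eq:area}, and this turns out to be the only restriction.

\begin{theorem}[Integral test]\label{th:test}
Let Assumption~\ref{ass:random} hold, and let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Consider the requirement
\begin{equation}\label{eq:req}
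\mathbb{P}(J>U)\leq e^{-\phi(U)}\quad\text{for all large } U .
\end{equation}
\begin{enumerate}
\item If the PTC \eqref{eq:ptc} meets \eqref{eq:req} for some clock and some ITC satisfying Assumption~\ref{ass:itc}, then \eqref{eq:test} holds.
\item If \eqref{eq:test} holds, there is a smooth clock, depending only on $\phi$ and $\tau$, with which every ITC satisfying Assumption~\ref{ass:pot} meets \eqref{eq:req}.
\end{enumerate}
Hence, for a free space as in Lemma~\ref{lem:exist}, some clock and some admissible ITC meet \eqref{eq:req} if and only if \eqref{eq:test} holds.
\end{theorem}

\begin{proof}
For item 1, Theorem~\ref{th:lower} gives $\phi(ck^2)\leq KS(k)$ for large $k$. By \eqref{eq:area}, $\int_1^\infty\phi(ck^2)k^{-2}\,\mathrm{d}k<\infty$. The substitution $U=ck^2$ gives \eqref{eq:test}.

For item 2, the same substitution shows that, for each integer $j\geq1$, there is $k_j\geq j+2$ with
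\[
\int_{k_j}^\infty j\,\phi(jk^2)k^{-2}\,\mathrm{d}k\leq2^{-j}\tau/4 .
\]
Put $\Phi(k)=\sum_{j:\,k_j\leq k}j\,\phi(jk^2)$. This function is finite and nondecreasing, vanishes on $[1,3)$, and satisfies $\int_1^\infty\Phi(k)k^{-2}\,\mathrm{d}k\leq\tau/4$.

Let $\omega$ be a smooth probability density with compact support in $(1,2)$, and put $\tilde\Phi(k)=\int_1^2\Phi(kr)\omega(r)\,\mathrm{d}r$. Then $\tilde\Phi$ is smooth and nondecreasing, and $\Phi(k)\leq\tilde\Phi(k)\leq\Phi(2k)$. In particular, $\tilde\Phi(1)=0$ and $\tau_1=\int_1^\infty\tilde\Phi(k)k^{-2}\,\mathrm{d}k\leq\tau/2$. Define
\[
S(k)=\tilde\Phi(k)+(\tau-\tau_1)(\sqrt k-1),\qquad m(s)=\frac1{S^{-1}(s)},\qquad\mu(s)=\int_0^sm(r)\,\mathrm{d}r .
\]
The function $S$ is an increasing diffeomorphism from $[1,\infty)$ onto $[0,\infty)$, and $\int_0^\infty m\,\mathrm{d}s=\int_1^\infty S(k)k^{-2}\,\mathrm{d}k=\tau$. So $\mu$ is a clock. Moreover,
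\[
b(S(k))=\Big(k\,\frac{\mathrm{d}S}{\mathrm{d}k}\Big)^{-1}\leq\frac{2}{(\tau-\tau_1)\sqrt k}\longrightarrow0 .
\]
Theorem~\ref{th:upper} therefore applies, with some constants $c$ and $K$. Fix $j\geq\max\{K,1/c\}$. For $k\geq k_j$ we have $cS(k)\geq cj\,\phi(jk^2)\geq\phi(Kk^2)$, which gives \eqref{eq:req}. The last assertion follows from Lemma~\ref{lem:exist}.
\end{proof}

\begin{corollary}[No exponential moments]
Under Assumptions~\ref{ass:random} and~\ref{ass:itc}, for every clock and every $\varepsilon>0$,
\[
\mathbb{E}\exp\left(\varepsilon\sqrt J/\ln(e^2+J)\right)=\infty ,
\]
where the integrand is taken to be infinite when $J=\infty$.
\end{corollary}

\begin{proof}
Otherwise Markov's inequality gives \eqref{eq:req} for the increasing function $\phi(U)=\frac\varepsilon2\sqrt U/\ln(e^2+U)$, which violates \eqref{eq:test}.
\end{proof}

\begin{remark}
Diverging gains alone do not force such tails. Take a double integrator with $\mathcal{F}=\mathbb{R}^n$, $F=-y-2v$, and a clock with $b\to0$. Variation of constants and \eqref{eq:slow} give $|x(s)|\leq Km(s)^2(|x(0)|+\|d\|_\infty)$, so $J\leq K(|x(0)|+\|d\|_\infty)$. The peak torque is then uniformly bounded for bounded data, and $\mathbb{P}(J>U)\leq Ke^{-cU^2}$ under a Wiener disturbance.
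\end{remark}

\begin{remark}
The lower bounds do not cover discontinuous or hybrid ITCs, or ITCs that violate item 3 of Assumption~\ref{ass:itc}. The integral test is not claimed for state-dependent clocks or for general time-varying feedback. The constants in Theorems~\ref{th:lower} and~\ref{th:upper} are not optimized.
\end{remark}

\section{Examples}

This section evaluates the bounds for standard mappings and gives a design whose expected peak torque is infinite.

\subsection{Mapping functions}

Let Assumption~\ref{ass:random} hold and consider the gains $\dot\kappa=(1-t/\tau)^{-a}$ with $a\geq1$.

For $a=1$ this is the logarithmic mapping used in \cite[Proposition 1]{source} and in \cite{shao}. Here $S(k)=\tau\ln k$ and $b=1/\tau$. Every admissible ITC has $\mathbb{P}(J>U)\geq U^{-K}$ for large $U$, so all sufficiently high moments of $J$ are infinite. Under Assumption~\ref{ass:pot} with $\tau>1/b_0$, also $\mathbb{P}(J>U)\leq U^{-c}$.

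For $a>1$ we have $S(k)=\tau(k^{1-1/a}-1)/(a-1)$ and $b\to0$. Under Assumption~\ref{ass:pot}, for large $U$,
\[
\exp\left(-KU^{(a-1)/(2a)}\right)\leq\mathbb{P}(J>U)\leq\exp\left(-cU^{(a-1)/(2a)}\right).
\]
The left inequality holds for every admissible ITC. The mapping $\kappa=\tau t/(\tau-t)$ simulated in \cite{source} has $a=2$ and gives the exponent $1/4$. (The joint-limit region of that simulation is contractible, so the lower bound does not apply to the simulation itself.) Within this family, a gain that diverges faster in physical time gives a lighter tail, and the exponent approaches $1/2$ as $a\to\infty$.

\subsection{Point mass and one disk}

Let $n=2$, $M=I$, $C=0$, $g=0$, and $d=0$. The obstacle is the closed disk of radius $3$ about $o=(5,0)$, and $\mathcal{F}$ is its complement. With $r=|q-o|-3$, take the potential of Khatib's form \cite{khatib}
\[
V(q)=\frac12|q|^2+\frac{27}2\max\Big\{\frac1r-\frac23,\,0\Big\}^2,\qquad F=-\nabla V-2v .
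\]
This ITC satisfies Assumption~\ref{ass:itc}. Use the logarithmic mapping with $\tau=7/2$, so that $m(s)^{-2}=e^{4s/7}$.

Near the goal the mapped system is $y''+2y'+y=0$. Its Lyapunov matrix, for the right-hand side $-I$, has norm $1+1/\sqrt2$. The clock is therefore the one given for this linear system by the tuning rule of \cite[Proposition 1]{source}, with parameter $(1+1/\sqrt2)/\tau\approx0.488$, inside the permitted range $(0,0.5)$.

Let the initial state be uniformly distributed in any sufficiently small ball about the state of rest at $(12,0)$. We show that $J<\infty$ almost surely and that $\mathbb{E}J=\infty$.

The repulsive force has magnitude $\Theta(r)=27r^{-2}\max\{1/r-2/3,0\}$. A nonzero critical point has $\Theta>0$ and lies on the first axis. On the near side of the disk it would satisfy $\Theta(r)=r-2$, which is impossible because $\Theta>0$ requires $r<3/2$. On the far side it satisfies $\Theta(r)=8+r$, whose only solution is $r=1$. So the only nonzero critical point is $(9,0)$, with Hessian $\mathrm{diag}(46,-5/4)$. The corresponding equilibrium $x^*$ has eigenvalues $-1\pm i\sqrt{45}$, $-5/2$, and $1/2$.

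By LaSalle's principle, every run converges to one of the two equilibria. The runs that converge to $x^*$ start in a null set, since its local stable manifold is a hypersurface and the flow maps are locally bi-Lipschitz. Every other run has $|x(s)|=O(se^{-s})$, so $J<\infty$ by \eqref{eq:torque}.

In a norm adapted to the eigenvectors, there is a small ball $\mathcal{B}$ about $x^*$ in which the distance between two solutions grows at exponential rate at most $0.55$. Let $\mathcal{W}$ be a relatively open piece of the local stable manifold, containing $x^*$, whose forward orbits stay in the concentric ball of half the radius. The run from rest at $(12,0)$ stays on the axis behind the disk. It therefore converges to $x^*$ and lies on $\mathcal{W}$ at some time $s_1$. Near that point of $\mathcal{W}$, the random state $x(s_1)$ has a density with a positive lower bound.

Hence, for large $s$, the state $x(s_1)$ lies within $ce^{-0.55s}$ of $\mathcal{W}$ with probability at least a constant times $e^{-0.55s}$. For small $c$, such a run is still in $\mathcal{B}$ at time $s$, and Lemma~\ref{lem:cost} gives $J>ce^{4s/7}$. Since $0.55\cdot7/4=0.9625$,
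\[
\mathbb{P}(J>U)\geq c\,U^{-0.9625}\quad\text{for large } U,
\]
and so $\mathbb{E}J=\infty$.

\section{Conclusions}

The attainable tails of the peak torque of time-mapped prescribed-time controllers have been characterized for bounded, smooth, non-contractible free spaces. For admissible Lipschitz ITCs and state-independent clocks with nondecreasing gain, the criterion is the integral test \eqref{eq:test}. It is the same for a random start around an obstacle and for a Wiener disturbance, and it does not depend on the inertia, the number of joints, or the deadline. Damped navigation potentials achieve every attainable tail once the clock is chosen suitably. A lighter tail requires a controller outside this class, such as one with a discrete decision or a clock that responds to the state.

\end{document}
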